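# Searching for many edges in a hypergraph within a constant of the information bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be an arbitrary $r$-uniform hypergraph with $m$ edges, $d$ of them defective. We show that if $d$ is known and $d\le m^{\varepsilon}$, then $\log_2\binom md+c$ edge tests identify the defective edges, where $\varepsilon>0$ and $c$ depend only on $r$. This extends the theorems of Damaschke and Triesch from one defective edge to polynomially many, with a constant that does not grow with $d$. If $d$ is unknown but in the same range, an excess of $O(\log(d+2))$ tests suffices, and this order is best possible. For non-uniform hypergraphs of rank at most $r$, $r\ge4$, in which no defective edge contains another, a constant excess suffices when $d$ is known and $d^{r/2-1}\log_2(d+2)\le\varepsilon\log_2m$. The exponent $r/2-1$ is best possible.

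*Keywords:* Edge test; Hypergraph; Group testing; Information bound; Competitive algorithm

## 1. Introduction

We identify a hypergraph on a vertex set $V$ with its family $E$ of nonempty edges, and put $m=|E|$. Its *rank* is the largest size of an edge. It is an *$r$-graph* if all edges have size $r$. We write $E[S]$ for the family of edges contained in $S\subseteq V$. Logarithms are to base 2, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$.

An unknown family $D\subseteq E$ of $d$ edges is *defective*. An *edge test* on $S\subseteq V$ is *positive* if $S$ contains a defective edge and *negative* otherwise. Let $M(E,d)$ be the least number of tests with which a deterministic adaptive algorithm, given $d$, always finds $D$. For $r$-graphs it is at least the *information bound* $\log\binom md$. We call an algorithm *competitive* if it is not given $d$. Classical group testing is the case $r=1$.

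Aigner [2] conjectured that one defective edge in a graph can be found within a constant of the information bound. Damaschke [7] proved this, and Triesch [16] obtained $M(E,1)\le\lceil\log m\rceil+r-1$ for rank $r$. For many edges in a graph, Johann [14] proved a conjecture of Du and Hwang [8] with the bound $d(\lceil\log(m/d)\rceil+7)$, and Hwang [13] gave a competitive algorithm using $d(\lceil\log m\rceil+4)$ tests. Chen and Hwang [6] gave one for hypergraphs using $d\lceil\log m\rceil+O(d^r)$ tests, and doubted that $\log m$ could be replaced by $\log(m/d)$ when $d$ is unknown. See [10] for further work on hypergraphs. The case in which all sets of the permitted sizes are candidates is studied in [1,4,9].

The published bounds known to us exceed the information bound by a term at least linear in $d$. This is so even for $r=1$, where Hwang [12] obtained an excess of $d-1$, and Allemann [3] one of $0.187d+O(\log d)$ for $m\ge38d$.

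We prove that the constant in Aigner's conjecture need be paid only once, and not once for each defective edge. For every $r$-graph and every $d\le m^\varepsilon$,

$$\log\binom md\le M(E,d)\le\log\binom md+c,$$

where $\varepsilon>0$ and $c$ depend only on $r$. Thus in this range the structure of $E$ affects the optimum by a bounded number of tests. In the same range we give a competitive algorithm with excess $O(\log(d+2))$, which is the optimal order. We then extend the bound for known $d$ to non-uniform hypergraphs, where $d$ has to be restricted to a power of $\log m$. We count only tests, not computation, and do not optimize $c$ or $\varepsilon$.

In the screening of molecular complexes [15], $E$ records which combinations of molecules are still plausible. Such a family need have no symmetry, and a few molecules may occur in most of its members. These popular vertices are the main difficulty below. They also force $c$ to grow with $r$.

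## 2. The general approach for $r$-graphs

We first confine defective edges to separate families of candidates, called cells. Only afterwards do we search the cells, so that they can help each other. The defective edges missed in this way lie in a small part of $E$ and are cheap to collect. Three questions arise.

(i) How is a family of edges searched, and how evenly can one test split it?

(ii) How are the missed edges collected, given that they may share vertices with edges already found?

(iii) The last tests in a cell need not split it evenly. How do we avoid wasting a fraction of a test on every cell?

Lemmas 1, 2 and 5 hold for all hypergraphs of rank at most $r$.

**(i)** We begin with a weighted form of the Triesch–Johann procedure described in [6]. It uses the following theorem of Gilbert and Moore [11]. If finitely many ordered values $v$ have positive weights $q_v$ of sum 1, then an unknown value can be located by questions "is it at most $v$?" so that value $v$ takes fewer than $\log(1/q_v)+2$ questions.

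**Lemma 1.** *Let a family of sets of size at most $r$, possibly including the empty set, have positive weights $p$ of sum at most 1. If it has a defective member, then some defective member $e$ can be found with at most $\log(1/p(e))+2r$ tests.*

**Proof.** Number the vertices from 1. Write each set as a decreasing sequence, padded with zeros to length $r$. We look for the lexicographically first defective set $e$.

Suppose that its first few terms are known and positive, and form the set $K$. Let $v$ be smaller than all of them. A defective subset of $K\cup\{1,\dots,v\}$ must contain $K$, since otherwise it would precede $e$. So the test on this set asks whether the next term of $e$ is at most $v$.

Apply the Gilbert–Moore theorem, with $q_v$ the conditional $p$-weight of next term $v$ given the known terms. The logarithms telescope over the at most $r$ terms. □

Fix a vertex set $H$. The *trace* of an edge $e$ is $e\cap H$. When a set $Y$ disjoint from $H$ is ordered, $Y(b)$ denotes its first $b$ vertices, and an edge meeting $Y$ is *led* by its last vertex in $Y$.

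**Lemma 2.** *Let $C$ be a family of $n$ edges in $H\cup Y$, all meeting $Y$, with at most $t$ distinct traces. Then $Y$ can be ordered so that every vertex leads at most $rt^{1/r}n^{1-1/r}$ edges.*

**Proof.** We have $n\le t|Y|^r$. So some vertex of $Y$ lies in at most $rn/|Y|\le rt^{1/r}n^{1-1/r}$ edges. Put it last, delete it with its edges, and repeat. □

**(ii)** We use a version of the independent covering families of Angluin and Chen [4]. A family $F$ has *distinct representatives* if there are distinct vertices $v_f\in f$ for $f\in F$.

**Lemma 3.** *Let $F$ and $I$ be $r$-graphs, where $F$ has distinct representatives. Let $\nu$ be a probability distribution on sets of size at most $r$ that contain no edge of $F\cup I$. Then some vertex set contains no edge of $F\cup I$ and contains sets of total measure at least $8^{-r}/(|I|+1)$.*

**Proof.** Keep every vertex independently with probability $1/2$, and then remove $v_f$ for each $f\in F$ that was kept entirely. A set $A$ in the support of $\nu$ survives if it is kept and, for each of the at most $r$ edges $f$ with $v_f\in A$, one specified vertex of $f\setminus A$ is not kept. Hence some set with no edge of $F$ retains measure at least $4^{-r}$.

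It remains to show that, for $I\neq\emptyset$, some set with no edge of $I$ retains a fraction $2^{-r}/|I|$ of any such measure. We then apply this to the surviving measure and intersect the two sets. We use induction on $r+|I|$.

Suppose that a vertex $v$ lies in all edges of $I$. If half of the measure avoids $v$, delete $v$. Otherwise $r\ge2$. Remove $v$ from the edges and from the sets containing it, apply the case $r-1$ to these, and put $v$ back.

Suppose that there is no such vertex. The numbers $\deg_I(v)/|I|$ sum to $r$, while the fractions of the measure passing through the vertices sum to at most $r$. So some vertex $v$ of positive degree carries a fraction at most $\deg_I(v)/|I|$. Delete $v$ and all edges and sets through it. Then $I$ shrinks and stays nonempty, and the ratio of the measure to $|I|$ does not decrease. □

**Lemma 4 (sweep).** *Let $E$ be an $r$-graph, let $V_0\subseteq V$, and let $F\subseteq E[V_0]$ have distinct representatives. Let $p$ be nonnegative weights on $E$, of sum at most 1, that are positive on $I=D[V_0]\setminus F$. Without knowing $|I|$, we can find $I$ with at most*

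$$\sum_{e\in I}\bigl(\log(1/p(e))+2r+1\bigr)$$

*tests, together with $O((|I|+1)\log(|F|+|I|+2))$ negative tests, called covering tests. Every set of at most $r$ vertices of $V_0$ that contains no edge of $F\cup I$ lies in a covering test.*

**Proof.** Call the edges of $F$ and the edges found so far *known*. Number their vertices $1,2,\dots$ in order of appearance. A covering test will omit from $V_0$ only vertices that are already numbered.

Give each set $A$ of at most $r$ positive integers the weight $\prod_{a\in A}a^{-2}$. The total weight is less than 4. Call $A$ *open* if it contains no known edge and meets the set of numbers omitted from each covering test so far. A set that ceases to be open never becomes open again.

While some open set, possibly empty, consists of assigned numbers, do the following. Apply Lemma 3 to the intersections of all open sets with the assigned numbers, add all unnumbered vertices of $V_0$, and test the resulting set. If the test is positive, Lemma 1 finds a new edge of $I$ inside it. If it is negative, it is a covering test, and the open weight is multiplied by at most $1-8^{-r}/(|I|+1)$.

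While the procedure runs, the open weight is at least $(r|F|+r|I|+1)^{-2r}$. This bounds the number of covering tests. At termination, every set of at most $r$ vertices of $V_0$ containing no known edge lies in a covering test. In particular, no edge of $I$ remains unfound. □

**(iii)** A *state* is a weighted family of edge sets, called *configurations*, which we treat as the possible values of $D$. The true $D$ need not be among them. An answer removes the configurations inconsistent with it. Probabilities always refer to the normalized weights. If a procedure makes $t$ tests and changes the total weight from $W$ to $W'$, its *loss* is

$$t+\log(W'/W).$$

Losses add, and all our bounds on them hold for every sequence of answers that can occur.

Let $H,Y_1,\dots,Y_n$ be disjoint, and let $H$ contain no defective edge. A *cell* $C_u$ is a nonempty family of edges in $H\cup Y_u$, all meeting $Y_u$. A state is a *product* if its configurations are obtained by choosing any one edge from each cell and, independently, a set of further edges not contained in $H\cup\bigcup_uY_u$. The weights need not have product form. The sets $Y_u$ stay fixed when cells shrink.

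A procedure on a product is *safe* if its tests lie in $H\cup\bigcup_uY_u$, both answers to each test are possible in the current state, and an edge $e$ is dropped from $C_u$ only for one of two reasons:

- $e$ lies in a negative test;
- $e\not\subseteq S$ for a positive test $S$ such that $S\setminus Y_u$ lies in $H$ or in a negative test.

Testing inside a single $H\cup Y_u$ is safe, if tests with a foregone answer are omitted. The definition gives the following property.

(S) *If $e\in C_u$ is defective, and no other defective edge in $H\cup Y_1\cup\dots\cup Y_n$ meets $Y_u$, then a safe procedure never drops $e$.*

A *query* to $C_u$ is a set $Q\subseteq H\cup Y_u$. It asks whether the edge from $C_u$ lies in $Q$. A *partner* for $Q$ is another cell all of whose traces lie in $Q$. The idea of letting two sets share a test goes back to Chang and Hwang [5]. We use it to balance a whole tree of queries.

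**Lemma 5.** *Let the state be a product, and consider a decision tree of depth at most $\ell$ made of queries to a cell $C$. Let $0<\eta\le1$ and $T=17\ell+8\log(2/\eta)$. Call a cell fine if its set $Y_u$ has an order in which each vertex leads the edge from that cell with probability at most $\delta=4^{-T-2}$. Suppose that every query has a fine partner, and that one of the following holds:*

(a) *$C$ is fine;*

(b) *the weights do not depend on the edges chosen from the cells, and each query contains at most half of the edges of $C$ that reach it.*

*Then a safe procedure determines the leaf with at most $T$ tests and loss at most $2\eta$. It ends in a product in which only $C$ and the partners have changed.*

**Proof.** Normalize the initial weight to 1 and fix the orders. After $t$ tests write the weight as $W=(1-\sigma)\Gamma$, where $\Gamma=(1+\eta)2^{-t}$. The *slack* $\sigma$ is initially at least $\eta/2$. We shall keep it positive, so that the loss is at most $\log(1+\eta)\le2\eta$. Assume for now that

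$$\delta\le\sigma\Gamma/16. \tag{1}$$

For $\alpha\in\{1/4,3/4\}$ put $\tau_\alpha=(1-\alpha\sigma)\Gamma/2$, so that $\tau_\alpha\ge W/2$. An outcome of weight at most $\tau_\alpha$ has slack at least $\alpha\sigma$. We say that a test *cuts off* one of its outcomes if the weight of that outcome lies in $(\tau_\alpha-\delta,\tau_\alpha]$. By (1), that outcome is nonempty, and the other has slack at least

$$(2-\alpha)\sigma-2\delta/\Gamma\ge(15/8-\alpha)\sigma.$$

Let $Q$ be the current query, and let $z=1$ or $0$ according as its answer is yes or no. If $z$ is constant on the state, move on without a test. Let $Y$ and $Y'$ belong to $C$ and the partner, and let $y$ and $y'$ be the positions of the leaders of their edges. The tests

$$(Q\cap H)\cup(Q\cap Y(b)),\qquad Q\cup Y'(b),\qquad (Q\cap H)\cup Y'(b)$$

ask, respectively, "$z=1$ and $y\le b$?", "$z=1$ or $y'\le b$?" and "$y'\le b$?". For a fine cell, moving $b$ by one changes the weight of an outcome by at most $\delta$. This makes the cuts below possible.

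In a product, take $\alpha=1/4$.

1. If $\{z=0\}$ and $\{z=1\}$ both weigh at most $\tau_\alpha$, test $Q$.
2. If $\{z=1\}$ weighs more, cut off a set $\{z=1,\ y\le b\}$. Both outcomes are products. This case cannot occur under (b).
3. If $\{z=0\}$ weighs more, cut off a set $\{z=0,\ y'>b\}$, which is a product. The other outcome is the union of the nonempty products $\{y'\le b\}$ and $\{y'>b,\ z=1\}$. We call such a state *mixed*.

In a mixed state, take $\alpha=3/4$.

4. If both parts weigh at most $\tau_\alpha$, ask whether $y'\le b$. Both outcomes are products.
5. Otherwise cut off, from the heavier part, a product $\{y'\le b'\}$ with $b'<b$ or $\{y'>b'\}$ with $b'>b$. The other outcome is again mixed.

Put $\psi=\sigma$ in a product and $\psi=0.68\sigma$ in a mixed state. A test that settles $z$ multiplies $\psi$ by at least $1/4$. Any other test multiplies it by at least

$$\min\left\{\frac{13}8,\ 0.68\cdot\frac{13}8,\ \frac98,\ \frac{0.75}{0.68}\right\}>1.1.$$

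Therefore

$$1\ge\sigma\ge\psi\ge(\eta/2)\,4^{-\ell}\,1.1^{\max(0,t-\ell)}.$$

Since $1.1^8>2$, we get $t\le T$. We also get $\sigma\ge2^{-T}$ and $\Gamma\ge2^{-T}$. So (1) holds at every step, by induction.

It remains to check safety. A positive answer in case 3 drops no edge at once. It later forces $z=1$ only after a negative test $(Q\cap H)\cup Y'(b')$ with $b'\ge b$, and that test contains $(Q\cup Y'(b))\setminus Y$. Every other positive test involves a single cell. □

## 3. An algorithm for $r$-graphs

We use constants $\kappa\ge1$, $\mu=40r\kappa$ and $\gamma\ge\mu$, which depend only on $r$. We fix $\kappa$ in Lemma 6 and $\gamma$ in Theorem 1. No implied constant depends on $\gamma$. We may assume that $m$ is large, since otherwise all edges can be tested singly. Put

$$\varepsilon=\gamma^{-r-2},\qquad h_0=m^\varepsilon,\qquad h_{i+1}=h_i^\gamma\quad(0\le i\le r),$$

and suppose that $d\le h_0$.

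A vertex is *$i$-heavy* if its degree in $E$ exceeds $m/h_i$, and *$i$-light* if its degree is at most $m/h_{i+1}$. At most $rh_i$ vertices are $i$-heavy. Let $H^*$ be the set of $(r+1)$-heavy vertices. Then $|E[H^*]|\le m^{1/3}$. For $i\le r$, all $i$-heavy vertices lie in $H^*$, and all vertices outside $H^*$ are $i$-light.

A vertex is neither $i$-heavy nor $i$-light for at most one $i$. So every edge has an index $i\in\{0,\dots,r\}$ for which each of its vertices is $i$-heavy or $i$-light.

If $d$ is known, let $\pi$ be the point mass at $d$. Otherwise let $\pi_n=1/((n+1)(n+2))$. Put

$$x=\frac m{4h_0},\qquad\beta(k)=\sum_{k\le n\le h_0}\pi_nx^{n-k}\Big/\binom mn.$$

The factor $x$ reserves $\log x$ tests for each defective edge that the cells miss. Using $\binom m{n-j}/\binom mn\le(2h_0/m)^j$ for the middle inequality, we have

$$\beta(k)\ge x\beta(k+1),\qquad\sum_k\binom mk\beta(k)\le2,\qquad\beta(k)\ge\pi_dx^{d-k}\Big/\binom md\quad(k\le d). \tag{2}$$

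The algorithm creates cells, *retires* vertices and maintains a *pool* $P$, initially $E\setminus E[H^*]$. An edge leaves the pool when it lies in a negative test or one of its vertices is retired.

A configuration $X$ is *standard* if it consists of one edge from each cell and any subset of the pool. Between rounds, the state consists of the standard configurations, with weights $\beta(|X|)$. Whenever vertices are retired, we discard the configurations that are no longer standard. This can only lower the loss.

**Algorithm A($r$)**

*Step 1:* Sweep $H^*$, with $F=\emptyset$ and $p$ uniform on $E[H^*]$. Let $\mathcal S$ be the family of covering tests.

*Step 2:* For each $S\in\mathcal S$ and $0\le i\le r$, run a *round of index $i$* on the set $V'$ of unretired vertices of $S\cup(V\setminus H^*)$ that are $i$-heavy or $i$-light. A round, described below, empties $P[V']$ and reduces each cell it creates to one edge. Let $F$ be the family of these edges over all rounds.

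*Step 3:* If $d$ is known and $|F|=d$, output $F$ and stop.

*Step 4:* Let $R_i$ be the family of edges meeting a vertex retired in a round of index $i$. Let $G_i$ be the union of the cells of these rounds, as first created. Let $p$ be the average of the uniform distributions on the nonempty families among $E[H^*],R_0,\dots,R_r,G_0,\dots,G_r$. Sweep $V$ with $F$ and $p$, obtaining $I$.

*Step 5:* For each cell that originally contained an edge of $I$, test its edge in $F$, and delete that edge from $F$ if the test is negative. Output $F\cup I$.

We now describe a round of index $i$. Write $h=h_i$, $N=h^\mu$ and $U=P[V']$, and let $H$ be the set of heavy vertices of $V'$. Since $H\subseteq S$, it contains no defective edge. Every edge of $U$ has a light vertex, and there are at most $(rh+1)^{r-1}\le h^r$ traces. By Lemma 2, the light vertices of any nonempty $C\subseteq U$ can be ordered so that

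$$\text{each vertex leads at most a fraction }rh|C|^{-1/r}\text{ of }C. \tag{3}$$

If $|U|\le N$, retire the light vertices of its edges and end the round. Otherwise put $\lambda=4^{2r+1}$, and let $Z$ consist of the vertices of $H$ lying in more than $|U|/(8r\lambda)$ edges of $U$. Then $|Z|\le8r^2\lambda$.

Call a pair of edges *good* if their traces are disjoint outside $Z$. Good pairs will supply partners, so we give extra weight to configurations that lack them. Put $g(e,e')=1/\lambda$ for a good pair and $g(e,e')=\lambda$ otherwise. Define

$$w^*(e_1,\dots,e_n)=\sum_{s=0}^{\lfloor n/2\rfloor}\ \prod_{u=1}^s g(e_{2u-1},e_{2u})\ \ge1.$$

For a set of edges, let $w$ be the average of $w^*$ over its orderings. Multiply the weight of each configuration $X$ by $w(X\cap U)$, and carry out three stages. A cell is *large* if it has at least $\sqrt N$ edges. Lemma 5 is always used with $\eta=h^{-2}$.

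**The isolation stage.** Take the sets $J\subseteq Z$ in order of nondecreasing size, and put $H_J=(H\setminus Z)\cup J$.

*Step I1:* Let $C$ consist of the edges of $U$ that are still in the pool and have their traces in $H_J$. If $|C|\le N$, retire its light vertices and pass to the next $J$.

*Step I2:* Order the set $Y$ of light vertices of $C$ as in (3). Test $H_J\cup Y(b)$ for the largest $b\le|Y|$ at which a positive answer has probability at most $1/2$. If the test is positive, replace $C$ by its edges in the test. If it is negative, remove these edges from $C$.

*Step I3:* If no test has been positive since the last visit to I1, go to I1. Otherwise, if $|C|>N$, go to I2. Otherwise make $C$ a cell, retire its light vertices, which form its set $Y_u$, and go to I1.

Any defective edge in a test of Step I2 is in the pool, and hence in $C$. So every new cell contains a defective edge. The cells of all rounds are pairwise disjoint, and so are their sets $Y_u$. In particular there are at most $d$ cells. By the order of the sets $J$, all edges of a cell have the same intersection with $Z$.

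**The trace stage.** Number the cells of this round $C_1,\dots,C_n$ so that replacing $w$ by $w^*$, evaluated in this order, does not increase the total weight. Such a numbering exists by averaging. Make this replacement. For $u=1,\dots,n$, determine the trace $K$ of the edge from $C_u$ as follows.

*Step T1:* If some pair $(C_{2s-1},C_{2s})$ with $2s<u$ has turned out good and has fewer than four cells assigned to it, assign $C_u$ to one such pair.

*Step T2:* If $C_u$ is assigned and all three cells are large, let $K',K''$ be the traces of the pair. Lemma 1 with uniform weights gives a tree that finds $K\setminus K'$ by queries containing $K'\cup Y_u$, and then $K\setminus K''$ by queries containing $K''\cup Y_u$. Evaluate this tree by Lemma 5(a), with the two cells of the pair as partners. This determines $K$, because $K'\cap K''\subseteq Z$.

*Step T3:* Otherwise apply Lemma 1 directly to the traces of $C_u$, adding $Y_u$ to each test. As weights use the average of their current distribution and the uniform distribution.

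**The resolution stage.** The factor $w^*$ is now constant on the state. Remove it. For $u=1,\dots,n$, proceed as follows.

*Step R1:* While $|C_u|>h^{5r}$, order $Y_u$ as in (3) and test the largest set $H\cup Y_u(b)$ that contains at most half of $C_u$.

*Step R2:* If $u<n$ and $C_{u+1}$ is large, reduce $C_u$ to one edge by Lemma 5(b), with partner $C_{u+1}$. Otherwise use Lemma 1 with uniform weights.

The tree in Step R2 is as follows. While at least $(4r)^r$ edges remain, Lemma 2 with $t=1$ gives a query that contains $H$ and between a quarter and a half of them. After that, query $H\cup e$ for an inclusion-minimal remaining edge $e$, until one edge is left. The depth is $O(\log h)$.

**Lemma 6.** *For a suitable $\kappa$, every round is well defined and has loss $O(1)$.*

**Proof.** *The extra weight.* Choose at most $h_0$ edges of $U$ at random without replacement. Given the earlier choices, each successive pair fails to be good with probability at most $2r/(8r\lambda)$. Its factor $g$ therefore has conditional mean at most $1/\lambda+1/4\le1/2$, and $w^*$ has mean at most 2. Given $X\setminus U$ and $|X\cap U|$, the set $X\cap U$ is initially uniform. So introducing $w$ loses at most 1.

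Replacing one edge changes $w^*$, and hence $w$, by a factor at most $\lambda^2$. Adding an edge multiplies $w$ by at most $2\lambda^5$. Indeed, a random ordering of the larger set arises by appending the new edge and swapping it with a random position. Appending costs a factor at most $1+\lambda$, and swapping at most $\lambda^4$.

*Steps I2 and R1.* In Step I2 the state consists of the standard configurations, required to meet $C$ if there has been a positive test since I1. We claim that every $e\in C$ satisfies

$$\Pr(e\in X)\le 2\lambda^5/x+\lambda^2/|C|. \tag{4}$$

By (2), deleting $e$ multiplies the weight by at least $x/(2\lambda^5)$. The result is in the state unless $X\cap C=\{e\}$. The events $X\cap C=\{e'\}$, for $e'\in C$, have probabilities within a factor $\lambda^2$ of each other. This proves (4).

Since $|C|/x\le4h$, (3) and (4) show that increasing $b$ by one raises the probability of a positive answer by at most $O(h^2|C|^{-1/r})\le h^{-3}$. So a test of Step I2 multiplies the weight by at most $1/2+h^{-3}$, except when $b=|Y|$ and the answer is negative. That exception ends the work on $J$, so it loses at most $2^{|Z|}$ in total.

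By (3), a test of Step R1 also multiplies the weight by at most $1/2+h^{-3}$. Once $w$ is introduced, the total weight never increases, and by (2) it stays between $\pi_d/\binom md$ and 4. Hence there are $O(h\log m)$ of these tests. Their total loss is $O(h^{-2}\log m)$, which is at most 1 for large $m$.

Consider a test that leads to a new cell $C'$ from a family $C$ with $|C|>N$. Its answer had probability at least $1/3$ and implies that $X$ meets $C'$. As $x\ge N$, (4) gives $|C'|=\Omega(N)$. So every new cell has at least $N/h$ edges.

*The operations.* Call each execution of T2, T3 or R2 an *operation*. All trees involved have depth $O(\log h)$, with a constant independent of $\mu$. Fix $\kappa$ so that these depths, and the corresponding values of $T$ in Lemma 5, are at most $\kappa\log h$. In a large cell, (3) gives each leader probability at most

$$\lambda^2rh^{1-20\kappa}\le h^{-2\kappa}/16.$$

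So large cells are fine, and Lemma 5 applies. It is used at most $2h$ times, with total loss at most $4/h$.

Every other operation loses at most $2r+1$. Apart from the resolution of $C_n$, such an operation occurs either because a cell is not large or because a cell is unassigned.

*Cells that are not large.* Call an operation *lucky* if it divides the total weight by more than $h^{\kappa+1}$. Its loss is then less than $-\log h$. Any other operation leaves each cell at least a fraction $\lambda^{-2}h^{-\kappa-1}\ge h^{-\kappa-2}$ of its edges.

A cell takes part in at most six operations before its own resolution. Since $\mu-1-6(\kappa+2)\ge\mu/2$, it stays large until then unless one of them is lucky. A lucky operation involves at most three cells. It is therefore responsible for at most 18 later uses of Lemma 1, and it pays for them because $18(2r+1)\le\log h$.

*Unassigned cells.* Let $C_u$ be the last unassigned cell. Put $s=\lfloor(u-1)/2\rfloor$, and let $q$ of the first $s$ pairs be good. When $C_u$ was reached, each of these good pairs had four cells assigned to it. So the number of unassigned cells is

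$$u-4q\le2+2(s-2q).$$

The final value of $w^*$ is at least $\lambda^{s-2q}$. Hence the unassigned cells lose at most $2(2r+1)+\log w^*$ together. Removing $w^*$ has loss $-\log w^*$, which cancels the last term. □

**Theorem 1.** *For every $r$ there are $\varepsilon,c>0$ such that the following hold for every $r$-graph $E$ with $m$ edges.*

(a) *If $d\le m^\varepsilon$, then $M(E,d)\le\log\binom md+c$.*

(b) *There is a competitive algorithm that uses at most $\log\binom md+c\log(d+2)$ tests whenever $d\le m^\varepsilon$.*

**Proof.** We first show that A($r$) is correct. A pool edge has fewer than $r$ vertices in $H^*$, so these lie in some $S\in\mathcal S$. It also has a suitable index $i$. Thus the pool is empty after Step 2, and every defective edge lies in $E[H^*]$ or in some $R_i$.

Put $k=|F|$. Choose a defective edge $e_u$ from each cell as first created, and call the other $j=d-k$ defective edges *extra*. A cell is *spoiled* if its set $Y_u$ meets an extra edge that is not contained in $H^*$.

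Consider the set $H\cup\bigcup_uY_u$ of one round. It contains no defective edge of $E[H^*]$, because its intersection with $H^*$ lies in $S$. It contains no edge from a cell of another round, because such an edge has a vertex outside $H^*$, and that vertex belongs to the set $Y_u$ of its own cell. By (S), every unspoiled cell is therefore reduced to $e_u$.

If $j=0$, it follows that $F=D$, which justifies Step 3. In general, the disjoint sets $Y_u$ provide distinct representatives for $F$, so Step 4 finds $I=D\setminus F$. If an edge of $F$ is not defective, then the edge $e_u$ of its cell lies in $I$, and Step 5 detects the error. So the output is $D$.

We now count the tests. All defective edges in $H^*$ are extra, so $|\mathcal S|=O(1+j\log h_0)$. Step 2 starts with weight at most 2 and ends with the single configuration $F$, of weight $\beta(k)$. By Lemma 6 and (2), it uses at most

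$$\log\binom md+\log\frac1{\pi_d}-j\log x+O(1+j\log h_0) \tag{5}$$

tests.

There are at most $h_0^2$ rounds of index $i$. Each retires $O(h_i^{\mu+1})$ vertices, all of degree at most $mh_i^{-\gamma}$. Hence

$$|R_i|\le mh_i^{\mu+4-\gamma},\qquad|G_i|\le h_i^{\mu+1}.$$

Each edge found by a sweep is extra or is the edge $e_u$ of a spoiled cell. We charge the cost of finding it to an extra edge.

An extra edge in $H^*$ is found twice, for at most $\frac23\log m+O(1)$ tests. For any other extra edge, let $i$ be the largest index with the edge in $R_i$. It spoils at most $r$ cells, all from rounds of index at most $i$. Finding it and the edges $e_u$ of these cells costs at most

$$\log m-\bigl(\gamma-\mu-4-r(\mu+1)\bigr)\log h_i+O(1).$$

For large $\gamma$ and $m$, both charges are at most $\log m-\frac\gamma2\log h_0$.

Since $|I|\le(r+1)j$, the covering tests of Step 4 and the tests of Step 5 number $O((j+1)\log(d+2))$. Add these, the charges and the covering tests of Step 1 to (5), and use $\log m-\log x=\log h_0+2$. The total is at most

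$$\log\binom md+\log\frac1{\pi_d}+O(1)+\Bigl(O(1)-\frac\gamma2\Bigr)j\log h_0+O(\log(d+2)).$$

If $d$ is known, the last term is absent when $j=0$, and it is $O(j\log h_0)$ when $j\ge1$. Choose $\gamma$ large enough that the resulting coefficient of $j\log h_0$ is negative. This gives (a), where $\pi_d=1$. It also gives (b), where $\log(1/\pi_d)\le2\log(d+2)$.

If the competitive algorithm ever establishes that $d>h_0$, it tests all edges singly. It is then correct for every $d$. □

The order of the excess in (b) is best possible. Suppose that a competitive algorithm uses at most $\log\binom md+f(d)$ tests for each $d\le d_0$. Kraft's inequality gives $\sum_{d=0}^{d_0}2^{-f(d)}\le1$, so $f(d)\ge\log(d_0+1)$ for some $d\le d_0$.

The constant in (a) is at least $r-1-\log r$, however large $m$ is. Take disjoint sets $K$ and $Y$ with $|K|=r$, and let the edges be $(K\setminus\{v\})\cup\{y\}$ for $(v,y)\in K\times Y$. For $d=1$, an adversary keeps a set $K'\times Y'$ of candidates. If $|K'|\ge2$ and a test omits a vertex of $K$, it answers negatively and gives up at most one element of $K'$. Otherwise it answers so as to keep at least half of $Y'$. Each test lowers $|K'|-1+\log|Y'|$ by at most 1. Hence $M(E,1)\ge\log m+r-1-\log r$.

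## 4. An algorithm for hypergraphs

Let $E$ now have rank at most $r$. As in [6], we assume that no defective edge contains another, since the larger edge could not be detected. At most $2^rm$ pairs of edges are nested, so this assumption excludes at most a fraction $2^rd^2/m$ of the $d$-subsets of $E$. In the range considered below, the information bound is thus $\log\binom md-o(1)$.

Lemma 3 must be weakened. The division of the vertices by degree in the next proof is that of Abasi, Bshouty and Mazzawi [1].

**Lemma 7.** *If $F$ and $I$ have rank at most $r$, then Lemma 3 holds with measure $\Omega((|I|+1)^{-r/2})$.*

**Proof.** The treatment of $F$ is unchanged. Let $n=|I|\ge1$, and call a vertex *busy* if it lies in more than $\sqrt n$ edges of $I$. At most $r\sqrt n$ vertices are busy. Keep each vertex independently with probability $q=1/(4r\sqrt n)$. From every edge of $I$ kept entirely, remove one vertex, non-busy if possible.

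Fix a set $A$ in the support of $\nu$. For each of the at most $r\sqrt n$ edges that meet $A$ in a non-busy vertex, specify a vertex of that edge outside $A$. With probability at least $q^r/2$, the set $A$ is kept, while no specified vertex and no busy vertex outside $A$ is kept. In that event every edge kept entirely has a non-busy vertex, and has none in $A$. So $A$ survives, and averaging completes the proof. □

**Algorithm A\*($r$)** is A($r$) for known $d$, with three changes.

1. Sweeps use Lemma 7 in place of Lemma 3.
2. After Step 1, every edge that contains a defective edge found there is removed from the pool.
3. Step 5 is omitted. Instead, at the start of Step 4, test each edge of $F$ and its maximal proper subsets. Keep the edge in $F$ only if it is positive and these subsets are negative. After Step 4, output $F\cup I$.

**Theorem 2.** *For every $r\ge4$ there are $\varepsilon,c,c'>0$ with the following properties. Assume that no defective edge contains another.*

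(a) *If $E$ has $m$ edges and rank at most $r$, and $d^{r/2-1}\log(d+2)\le\varepsilon\log m$, then $M(E,d)\le\log\binom md+c$.*

(b) *If $d\ge2$, $d^r\le m$ and $d^{r/2-1}\ge c'\log m$, then some hypergraph of rank $r$ with $m$ edges has $M(E,d)\ge2\log\binom md$.*

**Proof.** (a) The rounds and Lemma 6 did not use uniformity. The second change removes no defective edge from the pool. It ensures that the part in $H^*$ of each pool edge lies in a covering test, so Step 2 again empties the pool.

The defective edges are exactly the minimal positive sets. The third change therefore keeps exactly the defective edges of $F$. A defective edge that is not yet known then contains no known edge, and the proof of Lemma 4 applies. The number of covering tests becomes $O((|I|+1)^{r/2}\log(|F|+|I|+2))$. Correctness follows as in Theorem 1.

If $j=0$, the count of tests is unchanged. If $j\ge1$, the numbers of covering tests and of rounds are

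$$O\bigl(j^{r/2}\log(d+2)\bigr)=O\bigl(jd^{r/2-1}\log(d+2)\bigr)=O(j\log h_0).$$

The third change costs at most $(r+1)d$ tests, which is $O(\log h_0)$ because $r\ge4$. These are the estimates used in Theorem 1, so a sufficiently large $\gamma$ gives the bound.

(b) We use the construction of Angluin and Chen [4]. Put $s=\lfloor\sqrt{d/r}\rfloor$ and take $r$ disjoint classes of $s$ vertices. The edges are all pairs within a class, all $s^r$ transversals, and enough further pairs on new vertices to make $m$ edges.

Declare defective all pairs within classes, and enough further pairs to make $d-1$. The last defective edge is an unknown transversal. A test with two vertices in one class is positive in any case, and any other test contains at most one transversal. So at least $s^r-1$ tests are needed. For large $c'$ this is at least $2d\log m\ge2\log\binom md$. □

We do not know whether Theorem 1(a) holds for every $\varepsilon<1$, with $c$ depending on $r$ and $\varepsilon$.

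## References

[1] H. Abasi, N.H. Bshouty, H. Mazzawi, On exact learning monotone DNF from membership queries, arXiv:1405.0792, 2014.

[2] M. Aigner, Combinatorial Search, Wiley-Teubner, New York, 1988.

[3] A. Allemann, An efficient algorithm for combinatorial group testing, in: Information Theory, Combinatorics, and Search Theory, Lecture Notes in Computer Science, vol. 7777, Springer, 2013, pp. 569–596.

[4] D. Angluin, J. Chen, Learning a hidden hypergraph, J. Mach. Learn. Res. 7 (2006) 2215–2236.

[5] G.J. Chang, F.K. Hwang, A group testing problem on two disjoint sets, SIAM J. Algebraic Discrete Methods 2 (1981) 35–38.

[6] T. Chen, F.K. Hwang, A competitive algorithm in searching for many edges in a hypergraph, Discrete Appl. Math. 155 (2007) 566–571.

[7] P. Damaschke, A tight upper bound for group testing in graphs, Discrete Appl. Math. 48 (1994) 101–109.

[8] D.Z. Du, F.K. Hwang, Combinatorial Group Testing and its Applications, World Scientific, Singapore, 1993.

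[9] A.G. D'yachkov, I.V. Vorobyev, N.A. Polyanskii, V.Yu. Shchukin, Adaptive learning a hidden hypergraph, arXiv:1607.00507, 2016.

[10] J. Emonts, Searching for many defective edges in hypergraphs, Dissertation, RWTH Aachen, 2013.

[11] E.N. Gilbert, E.F. Moore, Variable-length binary encodings, Bell System Tech. J. 38 (1959) 933–967.

[12] F.K. Hwang, A method for detecting all defective members in a population by group testing, J. Amer. Statist. Assoc. 67 (1972) 605–608.

[13] F.K. Hwang, A competitive algorithm to find all defective edges in a graph, Discrete Appl. Math. 148 (2005) 273–277.

[14] P. Johann, A group testing problem for graphs with several defective edges, Discrete Appl. Math. 117 (2002) 99–108.

[15] D.C. Torney, Set pooling designs, Ann. Combin. 3 (1999) 95–101.

[16] E. Triesch, A group testing problem for hypergraphs of bounded rank, Discrete Appl. Math. 66 (1996) 185–188.
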